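# A Separation Principle for Markov Regime-Switching Forward-Backward Stochastic Control under Partial Information and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a recursive utility for a Markov regime-switching jump-diffusion when the controller sees only part of the noise. The state coefficients and the terminal reward are bounded and Lipschitz, and the generator is Lipschitz and satisfies the usual comparison condition. Nothing is assumed concave. First, we prove a dynamic programming principle whose state is a weighted filter. It holds for all such data if and only if the observed noise has a Brownian component or infinitely many jumps. Second, for such observations and differentiable generators, optimal controls and Nash equilibria persist at later times once utility is weighted by the forward adjoint process. Third, when only the regime is hidden and the remaining noise is Brownian, the value function is the unique viscosity solution of linear growth of a finite-dimensional Isaacs equation. In the nondegenerate semilinear case it is classical, and a feedback of the weighted filter is optimal. We apply the results to robust investment with a discounted entropy penalty and to an insurer under model uncertainty, both with a hidden regime.

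## 1. Introduction

Recursive utility [6] evaluates a strategy through a backward stochastic differential equation (BSDE). It also describes an agent who distrusts her model, since a worst case over penalized probability measures leads to such an equation [3, 23]. In a regime-switching economy the agent usually cannot observe the regime, so her decisions use less information than her utility does.

For time-additive criteria this difficulty is resolved by the separation principle: the conditional law of the hidden state is the state of a fully observed problem [1, 10, 27]. For exponential criteria the same holds with a filter weighted by past costs [2, 13, 26]. Both results use the linearity of the backward equation. With a nonlinear generator, the BSDE cannot be projected on the controller's filtration.

The nonlinear problem has therefore been studied mainly through maximum principles; see [19, 21, 25]. Menoukeu-Pamen and Momeya [18] treat regime-switching forward-backward games in which each player has a subfiltration. They verify equilibria under concavity, and without it they characterize critical points. Both of their applications assume full information. To our knowledge, no separation principle has been available for a general nonlinear generator.

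In this paper we prove one, without concavity, for Lipschitz generators and bounded data.

- Theorem 3.1 gives a dynamic programming principle on the space of finite measures, and determines exactly for which observed noises it holds.
- Theorem 3.2 shows that, for a differentiable generator, the weight along an optimal control is the forward adjoint process of [18, 19].
- Theorem 3.3 reduces the problem to a finite-dimensional equation when only the regime is hidden and the remaining noise is Brownian.
- Theorem 3.4 constructs an optimal feedback when that equation is semilinear and nondegenerate. The filtered adjoint process is then the *state*, and the utility is the *gradient* of the value function.

The reason concavity is not needed is that the controller can use the observed noise to run a lottery in an arbitrarily short time. A Lipschitz generator does not distort such a lottery in the limit. The attainable utility profiles therefore form a convex set, and a minimax theorem applies.

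Several ingredients have precedents. Multipliers serve as state variables in the discrete-time theory of recursive contracts [17, 20], where the absence of a duality gap needs extra hypotheses, typically concavity. Karnam, Ma and Zhang [14] study the control of multidimensional BSDEs. They describe the attainable set through an auxiliary target problem and construct time-consistent weights for linear generators. Convexification by lotteries is classical, and convex duality is central to games with asymmetric information [4]. The max-min representation of a Lipschitz nonlinearity is taken from Evans and Souganidis [8]. Hansen and Sargent study robust control with hidden states, with commitment [11] and without it [12]. Our first application keeps commitment and discounts the entropy.

Section 2 describes the model and Section 3 states the main results. Section 4 contains the applications and Section 5 concludes. The main proofs are in the Appendix.

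## 2. Model and Problem Formulation

Let $(\Omega,\mathcal F,P)$ carry three independent noises: a Brownian motion $B$ of dimension $d\ge0$, a Brownian motion $W$ of dimension $d'\ge 0$, and a Poisson random measure $N$ on $[0,T]\times\mathcal Z$. Here $\mathcal Z$ is a standard Borel space and the intensity $dt\,\nu(d\zeta)$ is $\sigma$-finite. Write $\bar B=(B,W)$, and let $\widetilde N$ be the compensated measure.

The controller observes $B$ and the points of $N$ with marks in a Borel set $\mathcal Z_0\subset\mathcal Z$. Let $\mathbb E^t=(\mathcal E^t_r)_{r\ge t}$ be the augmented filtration generated by the increments of these observations after $t$. Let $\mathcal A_t$ be the set of $\mathbb E^t$-predictable processes with values in a compact metric space $U$.

The regime $\alpha$ takes values in $\{1,\dots,D\}$. At a point of $N$ with mark $\zeta$ it moves from $i$ to $\jmath(i,\zeta)$, where $\jmath$ is Borel and $\nu\{\zeta:\jmath(i,\zeta)\neq i\}<\infty$. The state is $\mathbf X=(X,\alpha)\in\mathbb S:=\mathbb R^n\times\{1,\dots,D\}$, with
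$$
dX(s)=b(s,\mathbf X(s),u(s))\,ds+\sigma(s,\mathbf X(s),u(s))\,d\bar B(s)+\int_{\mathcal Z}\gamma(s,\mathbf X(s-),u(s),\zeta)\,\widetilde N(ds,d\zeta).\tag{2.1}
$$
The initial state $\mathbf X(t)$ is independent of the noises. Together with all their increments after $t$, it generates the augmented filtration $\mathbb F^t$. We omit the superscript when $t=0$.

The utility $\mathbf Y=(Y,Z,K)$ takes values in $\mathbb H:=\mathbb R\times\mathbb R^{d+d'}\times L^2(\nu)$. It solves, in $\mathbb F^t$,
$$
dY(s)=-g(s,\mathbf X(s),\mathbf Y(s),u(s))\,ds+Z(s)\cdot d\bar B(s)+\int_{\mathcal Z}K(s,\zeta)\,\widetilde N(ds,d\zeta),\qquad Y(T)=h(\mathbf X(T)).\tag{2.2}
$$
Fix $L>0$ and put
$$
\Theta=\{\theta=(\theta_0,\theta_1,\theta_2)\in\mathbb H:\ |\theta_0|\le L,\ |\theta_1|\le 2L,\ -1\le\theta_2\le L,\ \|\theta_2\|\le L\}.
$$

**Assumption 1.** The maps $b,\sigma,h$ and $\gamma$, the last viewed in $L^2(\nu;\mathbb R^n)$, are Borel, bounded, continuous in $u$ and uniformly Lipschitz in $x$.

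**Assumption 2.** The generator is Borel, continuous in $u$ and $L$-Lipschitz in $z$, and $|g(s,\mathbf x,0,u)|\le L$. Moreover,
$$
|g(s,x,i,\mathbf y,u)-g(s,x',i,\mathbf y,u)|\le L|x-x'|(1+\|\mathbf y\|),
$$
$$
g(s,\mathbf x,\mathbf y,u)-g(s,\mathbf x,\mathbf y',u)\ \ge\ \min_{\theta\in\Theta}\langle\theta,\mathbf y-\mathbf y'\rangle.\tag{2.3}
$$

**Assumption 3.** Either $d\ge1$ or $\nu(\mathcal Z_0)=\infty$.

Condition (2.3) combines the Lipschitz condition with the usual comparison condition for jumps. In particular (2.2) is well posed; see [22]. If $\mathbf X(t)=\mathbf x$, then $J^u_t(\mathbf x):=Y(t)$ is deterministic.

**Problem 2.1.** For a finite positive measure $\mu$ on $\mathbb S$, find
$$
V(t,\mu)=\sup_{u\in\mathcal A_t}\int_{\mathbb S}J_t^u\,d\mu,
$$
and an optimal control if there is one.

**Remark 2.2.** The measure $P$ is a reference measure. Suppose that under the physical measure the signal $B$ has a bounded drift $\beta(\mathbf X,u)$, Lipschitz in $x$ and continuous in $u$. Rewriting the equations in terms of $B$ modifies $b$ and adds to $g$ the scalar product of $\beta$ with the $B$-component of $z$. The assumptions are preserved, with a larger $L$. They are also preserved by taking the minimum over a compact continuous family of generators. This covers a fully informed opponent who chooses the model.

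## 3. A separation principle for Markov regime-switching forward-backward systems

### 3.1. A dynamic programming principle

Let $\mathcal Y_t$ be the closure of $\{J^u_t:u\in\mathcal A_t\}$ for locally uniform convergence on $\mathbb S$. Fix $\mu\ne0$, with mass $|\mu|$, and give $\mathbf X(t)$ the law $\mu/|\mu|$. For a $\Theta$-valued $\mathbb F^t$-predictable process $\theta$, define $A^\theta\ge0$ by $A^\theta(t)=|\mu|$ and
$$
dA^\theta(s)=A^\theta(s-)\Big(\theta_0\,ds+\theta_1\cdot d\bar B(s)+\int_{\mathcal Z}\theta_2\,\widetilde N(ds,d\zeta)\Big).\tag{3.1}
$$
The *weighted filter* is the random measure given by
$$
\int\phi\,d\mu^{u,\theta}_r=E\big[A^\theta(r)\,\phi(\mathbf X(r))\,\big|\,\mathcal E^t_r\big].\tag{3.2}
$$

**Theorem 3.1 (Separation principle).** *Let Assumptions 1–3 hold.*

1. *Each set $\mathcal Y_t$ is compact and convex.*
2. *For $t\le r\le T$,*
$$
V(t,\mu)=\sup_{u,\,\mathbf y}\ \inf_\theta\ E\Big[\int_t^rA^\theta\big\{g(s,\mathbf X,\mathbf y,u)-\langle\theta,\mathbf y\rangle\big\}ds+V\big(r,\mu_r^{u,\theta}\big)\Big],\tag{3.3}
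$$
*where $u\in\mathcal A_t$ and $\mathbf y$ ranges over square-integrable $\mathbb H$-valued $\mathbb F^t$-predictable processes. If $g$ is affine in $z$ with slope $c(s,\mathbf x,u)$, the infimum may be restricted to $\theta_1(s)=c(s,\mathbf X(s-),u(s))$.*

*Conversely, if Assumption 3 fails, then (3.3) fails for some data satisfying Assumptions 1 and 2.*

*Proof.* See Appendix. ∎

### 3.2. Time consistency and the adjoint process

In this subsection the coefficients may be random and $\mathbb F$-predictable, with $h$ being $\mathcal F_T$-measurable, provided Assumptions 1 and 2 hold uniformly in $\omega$. The controller may have any subfiltration $\mathbb E$ of $\mathbb F$ with the following property, which Assumption 3 implies.

**(R)** For $t<r$, some $\mathcal E_r$-measurable uniform random variable is independent of $\mathcal F_t$.

We use the performance functional of [18], with $f,\varphi$ bounded and measurable and $\psi\in C^1$:
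$$
E\Big[\int_0^Tf(s,\mathbf X,u)\,ds+\varphi(\mathbf X(T))+\psi(Y(0))\Big].\tag{3.4}
$$

**Theorem 3.2.** *In this setting, let $g$ be Fréchet differentiable in $\mathbf y$, and let $\hat u$ maximize (3.4) among $U$-valued $\mathbb E$-predictable controls. Let $\hat A$ solve (3.1) with $\theta=\nabla_{\mathbf y}g$ along $\hat u$ and $\hat A(0)=\psi'(\hat Y(0))$. Then, for each $r\in(0,T]$, the control $\hat u$ almost surely maximizes*
$$
E\Big[\int_r^Tf(s,\mathbf X^u,u)\,ds+\varphi(\mathbf X^u(T))+\hat A(r)\,Y^u(r)\,\Big|\,\mathcal E_r\Big]\tag{3.5}
$$
*among controls that agree with $\hat u$ on $[0,r]$.*

*In particular, if $\hat u$ solves Problem 2.1 at $(0,\mu)$ and $\hat\mu_r$ is the filter weighted by $\hat A$, with $\hat A(0)=|\mu|$, then $V(r,\hat\mu_r)=E[\hat A(r)\hat Y(r)\mid\mathcal E_r]$.*

*Proof.* See Appendix. ∎

Freezing the opponents' controls produces random coefficients. The theorem therefore applies to each player of a game whose data and information satisfy its hypotheses. A Nash equilibrium at time $0$ remains one at time $r$ for the criteria (3.5).

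### 3.3. A hidden regime

**Assumption 4.** We have $d\ge1$, $d'=0$, $\gamma=0$, $\mathcal Z=\{(i,j):i\ne j\}$ and $\mathcal Z_0=\emptyset$. The mark $(i,j)$ has rate $\lambda_{ij}$. It moves the regime from $i$ to $j$ and leaves other regimes fixed. The coefficients $b,\sigma$ do not depend on the regime. The Lipschitz bounds in $x$ of Assumptions 1 and 2 hold in $(s,x)$.

Now $X$ is observed, and the regime affects the signal through $g$, as in Remark 2.2. Let $\Lambda$ be the rate matrix. For $y\in\mathbb R^D$, let $k^i(y)$ equal $y_j-y_i$ at the marks $(i,j)$ and zero elsewhere. Put
$$
G_i(s,x,y,z,u)=g\big(s,x,i,(y_i,z,k^i(y)),u\big)+(\Lambda y)_i .
$$
By Itô's formula and uniqueness, $\mathbf Y=(y_i,z_i,k^i(y))$ a.e. on $\{\alpha(s-)=i\}$, where $(y,z)$ is the $\mathbb E^t$-adapted solution of
$$
dy_i=-G_i(s,X,y,z_i,u)\,ds+z_i\cdot dB,\qquad y_i(T)=h(X(T),i).\tag{3.6}
$$
Write $V(t,x,q)=V(t,\delta_x\otimes q)$ for $q\in(0,\infty)^D$. For $\vartheta_1,\dots,\vartheta_D\in\mathbb R^d$, let $\Sigma_\vartheta$ be the $(n+D)\times d$ matrix whose rows are those of $\sigma(t,x,u)$, followed by $q_1\vartheta_1,\dots,q_D\vartheta_D$. Let $\nabla^2$ denote the Hessian in $(x,q)$.

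**Theorem 3.3.** *Under Assumptions 1, 2 and 4, $V$ is the unique continuous viscosity solution with $|V|\le C(1+|q|)$ of*
$$
\partial_tV+\sup_{u\in U,\ z\in\mathbb R^{D\times d}}\ \min_{|\vartheta_i|\le2L}\Big\{b\cdot\nabla_xV+\tfrac12\operatorname{Tr}\big(\Sigma_\vartheta\Sigma_\vartheta^{\top}\nabla^2V\big)+\sum_iq_i\big[G_i(t,x,\nabla_qV,z_i,u)-\vartheta_i\cdot z_i\big]\Big\}=0\tag{3.7}
$$
*on $(0,T)\times\mathbb R^n\times(0,\infty)^D$, with $V(T,x,q)=\sum_iq_ih(x,i)$. No condition is imposed at $q_i=0$.*

**Theorem 3.4 (Optimal feedback).** *In addition, suppose that $D\geq 2$, that $\sigma$ does not depend on $u$, and that*
$$
G_i=(\beta_i+e(u))\cdot z+F_i(t,x,y,u)
$$
*with constant vectors $\beta_i$ and with $F_i$ of class $C^1$ in $y$. Suppose that the rows of $\sigma(t,x)$ and the vectors $\beta_i-\beta_D$, $i<D$, are linearly independent for every $(t,x)$.*

*Then $V$ is $C^{1,2}$ for $t<T$ and*
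$$
\partial_tV+\tfrac12\operatorname{Tr}\big(\Sigma_\beta\Sigma_\beta^\top\nabla^2V\big)+\max_{u\in U}\Big\{(b+\sigma e(u))\cdot\nabla_xV+\sum_iq_iF_i(t,x,\nabla_qV,u)\Big\}=0.\tag{3.8}
$$
*Let $\hat u(t,x,q)$ be a Borel maximizer, homogeneous of degree zero in $q$. The system*
$$
dX=b(s,X,\hat u)\,ds+\sigma\,dB,\qquad dq_j=\sum_iq_i\,\partial_{y_j}F_i(s,X,\nabla_qV,\hat u)\,ds+q_j(\beta_j+e(\hat u))\cdot dB\tag{3.9}
$$
*has a unique strong solution from every $(t,x,q)$. The control $\hat u(s,X(s),q(s))$ is optimal, and its utility vector is $y(s)=\nabla_qV(s,X(s),q(s))$.*

*Proofs.* See Appendix. ∎

## 4. Applications

### 4.1. Robust utility maximization with entropy penalty and a hidden regime

Take the noises of Assumption 4, with $D\ge2$. Let $P^0$ be the benchmark measure, under which $B$ has drift $\beta_{\alpha(t)}$ and $\alpha(0)$ has law $\pi$, with all $\pi_i>0$. Here $B$ represents normalized excess returns and $\beta_i$ is the market price of risk in regime $i$. Discounted wealth satisfies $dR=R\,u\cdot dB$ and $R(0)=1$, where $U\subset\mathbb R^d$ is compact and convex.

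Fix $\kappa\ge0$ and $a>0$, and put $m(dt)=\kappa e^{-\kappa t}dt+e^{-\kappa T}\delta_T(dt)$. With the discounted penalty of [3, 18], the problem is
$$
\sup_{u\in\mathcal A_0}\ \inf_Q\ E_Q\int_{[0,T]}\Big(\log R(t)+\frac1a\log\rho^Q(t)\Big)m(dt).\tag{4.1}
$$
The infimum is over all $Q\ll P^0$ on $\mathcal F_T$ of finite relative entropy, with density process $\rho^Q$. Thus the opponent sees the regime and may distort the prior, the switching rates and the drift. Put
$$
c_i(u)=a\beta_i\cdot u-\tfrac12a(1+a)|u|^2 .
$$

**Theorem 4.1.** *Let $\beta_1,\dots,\beta_D$ be affinely independent. The value of (4.1) is $-a^{-1}\log(-V(0,\pi))$, where $V$ is the value function for $n=0$, $h=-1$ and the generator (4.2) below. With $V_i=\partial_{q_i}V<0$, it is a classical solution of*
$$
\partial_tV+\tfrac12\sum_{i,j}q_iq_j\,\beta_i\cdot\beta_j\,V_{ij}+q\cdot\Lambda\nabla V-\kappa\sum_iq_iV_i\log(-V_i)+\max_{u\in U}\sum_iq_i(-V_i)c_i(u)=0,
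$$
*with $V(T,q)=-\sum_iq_i$. An optimal portfolio is*
$$
\hat u=\operatorname{proj}_U\Big(\frac1{1+a}\sum_i\frac{q_iV_i}{V}\,\beta_i\Big),
$$
*where $q(0)=\pi$ and*
$$
dq_i=\Big[(\Lambda^\top q)_i-q_i\big(\kappa+\kappa\log(-V_i)+c_i(\hat u)\big)\Big]dt+q_i(\beta_i-a\hat u)\cdot dB .
$$

*Proof.* Consider
$$
g=(\beta_i-au)\cdot z-y\big(\kappa\log(-y)+c_i(u)\big).\tag{4.2}
$$
Let $c>\max|c_i(u)|$. Modify $y\log(-y)$ outside $[-e^{cT},-e^{-cT}]$ so that it is $C^1$ and Lipschitz on $\mathbb R$. Comparison with $-e^{\pm c(T-t)}$ shows that $Y$ stays in this interval for every control, so the modification has no effect.

Fix $u$ and put $w=-Y$. By Itô's formula,
$$
\rho^*(t)=\frac{w(t)R(t)^{-a}}{E[w(0)]}\exp\Big(-\kappa\int_0^t\log w\,ds\Big)
$$
is a positive $P^0$-local martingale. Since $u$ and $\log w$ are bounded, its supremum has all moments. It therefore defines a measure $Q^*$ of finite entropy.

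We have $w(T)=1$ and $m([s,T])=e^{-\kappa s}$. Fubini's theorem gives
$$
\int(a\log R+\log\rho^*)\,dm=-\log E[w(0)].
$$
The variable $\sup_t|\log R(t)|$ has all exponential moments, so it is integrable under every admissible $Q$. The expectation in (4.1) is therefore
$$
-\frac1a\log E[w(0)]+\frac1a\int E_Q\Big[\log\frac{\rho^Q(t)}{\rho^*(t)}\Big]m(dt).
$$
The last integrand is a relative entropy, and it vanishes for $Q=Q^*$. Hence (4.1) amounts to maximizing $E[Y(0)]$.

Apply Theorem 3.4 with $e(u)=-au$. By homogeneity the positive weights $q_iV_i/V$ sum to one, and completing the square gives $\hat u$. ∎

**Remark 4.2.** For $\kappa=0$ the equation for $q$ is a risk-sensitive filter of the type in [2, 13]. For $\kappa>0$ it contains the gradient of the value function, so the weight of a regime depends on future utility as well as on past gains.

### 4.2. Optimal investment of an insurance company with a hidden regime

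We consider a diffusion version of the problem in [7, 18], with a constant interest rate $r_0$. Let $B^1$ and $B^2$ be the normalized excess return and underwriting result. For $u$ in a compact interval, the surplus valued at time $T$ satisfies
$$
dX=e^{r_0(T-t)}(u\,dB^1+\sigma_0\,dB^2),\qquad X(0)=x.
$$
The company observes only $B$, and the regime has a prior $\pi$ with positive entries. The market observes everything. It chooses a measure $Q$ by selecting, predictably, a drift for $B$ within distance $k$ of $\beta_\alpha$ and switching rates in intervals $[\underline C_{ij},\overline C_{ij}]\subset[0,\infty)$.

**Corollary 4.3.** *For every bounded Lipschitz utility $h$, concave or not,*
$$
\sup_u\inf_QE_Q[h(X(T))]=V(0,x,\pi),
$$
*where $V$ is the solution in Theorem 3.3, for $L$ large enough and*
$$
G_i=\beta_i\cdot z-k|z|+\sum_{j\ne i}\ \min_{\underline C_{ij}\le C\le\overline C_{ij}}C\,(y_j-y_i).
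$$

*Proof.* Take reference rates $\lambda_{ij}=1$. The market's densities are the processes (3.1) with $\theta_0=0$, $|\theta_1-\beta_\alpha|\le k$ and $1+\theta_2(i,j)\in[\underline C_{ij},\overline C_{ij}]$. Let $g$ be the minimum of $\langle\theta,\mathbf y\rangle$ over this set. Identity (A.1) below gives $E[Y(0)]\le E_Q[h(X(T))]$, with equality at a pointwise minimizer. Now apply Theorem 3.3. ∎

## 5. Conclusion

Under Assumptions 1–3, recursive utility maximization with partial information admits dynamic programming in a weighted filter, without concavity. When only the regime is hidden and the remaining noise is Brownian, the problem is finite dimensional. We have not proved a viscosity characterization for a general measure-valued state. We have proved existence of an optimal control only under the hypotheses of Theorem 3.4.

## Appendix A

Constants $C$ do not depend on the control or on the initial state. We often write $g(\mathbf Y)$ for $g(s,\mathbf X,\mathbf Y,u)$.

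Let $A$ solve (3.1) with a bounded $\mathcal F_t^t$-measurable initial value. Then $\sup|A|$ has moments of all orders, uniformly in $\theta$. If $\mathbf Y$ solves the backward equation on $[t,r]$ with a square-integrable terminal value, Itô's formula gives
$$
E[A(t)Y(t)]=E\Big[A(r)Y(r)+\int_t^rA\,\{g(\mathbf Y)-\langle\theta,\mathbf Y\rangle\}\,ds\Big].\tag{A.1}
$$
The same identity holds conditionally from any intermediate time. By (2.3) and measurable selection, for any two processes $\mathbf Y,\mathbf Y'$ there is a $\theta$ with
$$
g(\mathbf Y)-g(\mathbf Y')\ge\langle\theta,\mathbf Y-\mathbf Y'\rangle.\tag{A.2}
$$

Apply these facts to the pairs $(\mathbf Y,0)$ and $(0,\mathbf Y)$, and use the standard $L^2$ estimate. For bounded terminal values this gives $|Y|\le C$ and $E\int\|\mathbf Y\|^2ds\le C$.

For initial states $(x,i)$ and $(x',i)$, the same argument gives, for a suitable $\theta$ and with $A^\theta(t)=1$,
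$$
J_t^u(x,i)-J_t^u(x',i)\ge-C\,E\Big[\sup A^\theta\,\big(1\wedge\sup|X-X'|\big)\Big(1+\int_t^T\|\mathbf Y'\|\,ds\Big)\Big]\ge-C|x-x'|^{1/2}.
$$
The last step is Hölder's inequality with exponents $4,4,2$. Thus the elements of $\mathcal Y_t$ are uniformly bounded and uniformly $\frac12$-Hölder in $x$. So $\mathcal Y_t$ is compact, and its topology is that of pointwise convergence on a countable dense set $\{\mathbf x_k\}$.

Let $\mathcal R$ be the set of $\mathcal E^t_r$-measurable random elements of $\mathcal Y_r$. For $\eta\in\mathcal R$, let $\mathcal T^u\eta(\mathbf x)$ be the value $Y(t)$ when $\mathbf X(t)=\mathbf x$ and $Y(r)=\eta(\mathbf X(r))$.

**Lemma A.1.** *Let $t\le r$ and $u\in\mathcal A_t$.*

1. *There is $\eta^u\in\mathcal R$ with $Y^u(r)=\eta^u(\mathbf X(r))$ for every initial state. Hence $J^u_t=\mathcal T^u\eta^u$.*
2. *For every $\eta\in\mathcal R$, we have $\mathcal T^u\eta\in\mathcal Y_t$.*
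3. *For every $\eta\in\mathcal R$, we have $\sup_{\mathbf x}|\mathcal T^u\eta(\mathbf x)-E[\eta(\mathbf x)]|\le C(r-t)^{1/4}$.*

*Proof.* Call a control *simple* if, after time $r$, it equals $v_k\in\mathcal A_r$ on $C_k$, for a finite $\mathcal E^t_r$-measurable partition $(C_k)$. For such a control, (1) holds with $\eta^u=\sum_k1_{C_k}J_r^{v_k}$. This follows from uniqueness when the state at $r$ takes finitely many values, and in general by approximation.

After $r$, the predictable $\sigma$-field of $\mathbb E^t$ is, up to null sets, the product of $\mathcal E^t_r$ with that of $\mathbb E^r$. So any $u$ is a limit in measure of simple controls $u_m$ that equal $u$ up to $r$. By stability of (2.1)–(2.2), $Y^{u_m}(r)\to Y^u(r)$ in $L^2$. Applying stability from time $r$ shows that each $\eta^{u_m}(\mathbf x_k)$ converges in $L^2$. Hence $\eta^{u_m}$ converges in probability in $\mathcal Y_r$, which proves (1).

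For (2), approximate $\eta$ by finitely valued $\eta_m$ with values of the form $J^v_r$. The corresponding simple controls satisfy $J_t^{u_m}=\mathcal T^u\eta_m\to\mathcal T^u\eta$.

For (3), we have $E\int_t^r|g|\,ds\le C(r-t)^{1/2}$ and, for $\mathbf x=(x,i)$,
$$
E|\eta(\mathbf X(r))-\eta(\mathbf x)|\le C\,E|X(r)-x|^{1/2}+C\,P(\alpha(r)\ne i)\le C(r-t)^{1/4}.\qquad∎
$$

### Proof of Theorem 3.1

*Convexity.* The set $\mathcal Y_T=\{h\}$ is convex. Let $t<r$ and $u,v\in\mathcal A_t$. By Assumption 3, $\mathcal E^t_r$ is atomless. So there is $\eta\in\mathcal R$ whose law is the average of the laws of $\eta^u$ and $\eta^v$. By Lemma A.1, $\mathcal T^u\eta\in\mathcal Y_t$ and
$$
\big\|\mathcal T^u\eta-\tfrac12(J^u_t+J^v_t)\big\|_\infty\le2C(r-t)^{1/4}.
$$
Let $r\downarrow t$. The closed set $\mathcal Y_t$ is midpoint convex, hence convex.

*Upper bound.* Fix $u$ and $\mathbf y$, and put
$$
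\Phi(\eta,\theta)=E\Big[A^\theta(r)\,\eta(\mathbf X(r))+\int_t^rA^\theta\{g(\mathbf y)-\langle\theta,\mathbf y\rangle\}\,ds\Big].
$$
The first term equals $E\int\eta\,d\mu_r^{u,\theta}$. Also $V(r,\mu')=\max_{\phi\in\mathcal Y_r}\int\phi\,d\mu'$. Selecting near-maximizers from a countable dense subset of $\mathcal Y_r$ shows that the expectation in (3.3) is $\sup_{\eta\in\mathcal R}\Phi(\eta,\theta)$.

Choose $\mathbf y=\mathbf Y^u$. By (A.1),
$$
\int J^u_t\,d\mu=\Phi(\eta^u,\theta)\le\sup_\eta\Phi(\eta,\theta)\quad\text{for every }\theta.\tag{A.3}
$$
This proves "$\le$" in (3.3).

*Lower bound.* Let $u,\mathbf y$ be arbitrary and $\eta\in\mathcal R$. Let $\mathbf Y$ be the solution with terminal value $\eta(\mathbf X(r))$. Choose $\theta$ in (A.2) for the pair $(\mathbf Y,\mathbf y)$. Lemma A.1(2) and (A.1) give
$$
V(t,\mu)\ge\int\mathcal T^u\eta\,d\mu\ge\Phi(\eta,\theta).
$$
Thus $V(t,\mu)\ge\sup_\eta\inf_\theta\Phi$.

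It remains to exchange the two operations. Fan's theorem [9] allows this if $\mathcal R$ is compact and convex, $\Phi$ is affine and continuous in $\eta$, and the family $\{\Phi(\cdot,\theta)\}$ is convex. We check these conditions.

Embed $\mathcal Y_r$ affinely in $\ell^2$ by $\phi\mapsto(2^{-k}\phi(\mathbf x_k))_k$. Since $\mathcal Y_r$ is convex, $\mathcal R$ is a closed bounded convex subset of $L^2(\mathcal E_r^t;\ell^2)$. It is therefore weakly compact. The map $\Phi(\cdot,\theta)$ is affine and, by dominated convergence, strongly continuous on $\mathcal R$. Hence it is weakly continuous.

Given $\theta',\theta''$ and $\lambda\in(0,1)$, put $A=\lambda A^{\theta'}+(1-\lambda)A^{\theta''}$ and
$$
\theta(s)=\frac{\lambda A^{\theta'}(s-)\theta'(s)+(1-\lambda)A^{\theta''}(s-)\theta''(s)}{A(s-)},
$$
with $\theta=\theta'$ where the denominator vanishes. Then $\theta\in\Theta$, $A=A^\theta$, and $\Phi(\cdot,\theta)=\lambda\Phi(\cdot,\theta')+(1-\lambda)\Phi(\cdot,\theta'')$. This proves (3.3).

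If $g$ is affine in $z$ with slope $c$, then (A.2) holds with $\theta_1=c$. The mixture above preserves this constraint, so the same proof applies.

*The converse.* Let $d=0$ and $\nu(\mathcal Z_0)<\infty$. Take two regimes that never switch, $n=1$, $U=[-1,1]$, $\sigma=\gamma=0$ and
$$
b=k_2(s)u,\qquad g=-k_1(s)\,(y-\tfrac12)^+ .
$$
Here $k_1,k_2$ are bounded probability densities supported in $[0,\tau]$ and $[\tau,2\tau]$, with $2\tau\le T$. Let $\bar x$ be the projection of $x$ on $[-1,1]$. Compare the two terminal rewards
$$
(h(x,1),h(x,2))=(\bar x^+,\bar x^-)\qquad\text{and}\qquad\big(\tfrac{1+\bar x}2,\tfrac{1-\bar x}2\big).
$$
In both cases $V(\tau,\delta_0\otimes q)=\max(q_1,q_2)$. Starting from $\mu=\delta_0\otimes(1,1)$, we have $X=0$ up to time $\tau$. So the right side of (3.3), with $t=0$ and $r=\tau$, is the same in both cases.

In the second case $u=0$ gives $V(0,\mu)\ge1$. In the first case one of the two terminal rewards is zero, so a deterministic control gives at most $\frac12+\frac1{2e}$. Every control agrees with a deterministic one until the first observed jump. By Gronwall's lemma, changing the terminal value by $\Delta$ changes $Y(0)$ by at most $e\,E|\Delta|$. Hence, in the first case,
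$$
V(0,\mu)\le\tfrac12+\tfrac1{2e}+4e\tau\,\nu(\mathcal Z_0)<1
$$
for small $\tau$. So (3.3) fails in at least one of the two cases. ∎

### Proof of Theorem 3.2

Let $u=\hat u$ on $[0,r]$ and let $C_0\in\mathcal E_r$. Put $\Delta=1_{C_0}(Y^u(r)-\hat Y(r))$. Let $\Delta'$ be $1_{C_0}$ times the $\mathcal F_r$-conditional expectation of the change in $\int_r^Tf\,ds+\varphi$ when $\hat u$ is replaced by $u$. Both variables are bounded.

Fix $\varepsilon\in(0,1)$. By (R), there is $C_\delta\in\mathcal E_r$ of probability $\varepsilon$ that is independent of $\mathcal F_{r-\delta}$. Let $u^\delta$ switch from $\hat u$ to $u$ at time $r$ on $C_0\cap C_\delta$. Its utility at $r$ is $\hat Y(r)+1_{C_\delta}\Delta$. Its additive payoff exceeds that of $\hat u$ by $E[1_{C_\delta}\Delta']$.

Let $\mathbf Y^\varepsilon$ solve the backward equation on $[0,r]$ with control $\hat u$ and terminal value $\hat Y(r)+\varepsilon\Delta$. Since $\mathcal F_r=\mathcal F_{r-}$ up to null sets, martingale convergence and independence give
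$$
E[(1_{C_\delta}-\varepsilon)\Delta\mid\mathcal F_{r-\delta}]\to0\quad\text{in }L^2\text{ as }\delta\downarrow0,
$$
and likewise for $\Delta'$. At time $r-\delta$, each of $Y^{u^\delta}$ and $Y^\varepsilon$ is within $C\sqrt\delta$ in $L^2$ of the conditional expectation of its terminal value. Stability on $[0,r-\delta]$ gives $Y^{u^\delta}(0)\to Y^\varepsilon(0)$ in $L^2$. The optimality of $\hat u$ therefore yields
$$
E[\psi(Y^\varepsilon(0))-\psi(\hat Y(0))]+\varepsilon E[\Delta']\le0.\tag{A.4}
$$

Both $Y^\varepsilon(0)-\hat Y(0)$ and $\mathbf Y^\varepsilon-\hat{\mathbf Y}$ are $O(\varepsilon)$ in their $L^2$ norms. By (2.3), $\nabla_{\mathbf y}g\in\Theta$. By (A.1), the first term in (A.4) equals
$$
\varepsilon E[\hat A(r)\Delta]+E\int_0^r\hat A\,\big\{g(\mathbf Y^\varepsilon)-g(\hat{\mathbf Y})-\langle\nabla_{\mathbf y}g(\hat{\mathbf Y}),\mathbf Y^\varepsilon-\hat{\mathbf Y}\rangle\big\}ds+o(\varepsilon).
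$$
The expression in braces is $\|\mathbf Y^\varepsilon-\hat{\mathbf Y}\|$ times a bounded factor that tends to zero in measure. By the Cauchy–Schwarz inequality the integral is $o(\varepsilon)$. Hence $E[\hat A(r)\Delta+\Delta']\le0$. Since $C_0$ is arbitrary, $\hat u$ maximizes (3.5).

For the last assertion, let $u$ follow $v\in\mathcal A_r$ after $r$. This gives
$$
\int J^v_r\,d\hat\mu_r\le E[\hat A(r)\hat Y(r)\mid\mathcal E_r]=\int\eta^{\hat u}\,d\hat\mu_r\le V(r,\hat\mu_r).
$$
Take the supremum over a countable family of $J_r^v$ that is dense in $\mathcal Y_r$. ∎

### Proof of Theorem 3.3

The function $V$ is $\frac12$-Hölder in $x$, locally uniformly in $q$, and Lipschitz in $q$, with $|V|\le C|q|$. It is continuous in $t$ by Lemma A.1. Write $\xi=(x,q)$ and let $H$ be the sup-min in (3.7). Test functions may be taken to touch $V$ globally and to have bounded, uniformly continuous derivatives.

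*Step 1: the filter.* For $\theta^1,\dots,\theta^D\in\Theta$, define the matrix $M$ by
$$
(My)_i=\theta_0^iy_i+\sum_{j\ne i}\lambda_{ij}\big(1+\theta^i_2(i,j)\big)(y_j-y_i).
$$
These matrices are bounded and have nonnegative off-diagonal entries. By (2.3),
$$
G_i(y)-G_i(y')\ge\min_{\theta^i}\,(M(y-y'))_i.\tag{A.5}
$$

Given $\theta$, put $q_i(s)=E[A^\theta(s)1_{\{\alpha(s)=i\}}\mid\mathcal E^t_s]$. Let $\theta^i(s)\in\Theta$ be a predictable version of $E[A^\theta(s)\theta(s)1_{\{\alpha(s)=i\}}\mid\mathcal E^t_s]/q_i(s)$. Apply Itô's formula to $A^\theta1_{\{\alpha=j\}}$ and condition on $B$, which is independent of the chain. This gives
$$
dq_j=(M^\top q)_j\,ds+q_j\vartheta_j\cdot dB,\qquad\vartheta_j:=\theta_1^j .
$$
In particular $q$ stays positive. Conversely, every $\mathbb E^t$-predictable family $(\theta^i)$ arises from $\theta=\theta^{\alpha(s-)}$.

If $\mathbf y=(y_i,z_i,k^i(y))$ on $\{\alpha(s-)=i\}$, with $(y,z)$ being $\mathbb E^t$-predictable, then the expectation in (3.3) equals
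$$
E\Big[\int_t^r\sum_iq_i\big\{G_i(s,X,y,z_i,u)-(My)_i-\vartheta_i\cdot z_i\big\}ds+V(r,X(r),q(r))\Big].\tag{A.6}
$$

*Step 2: an inequality for large $z$.* Let $\delta\in[0,1]$, $z\in\mathbb R^d$ and $|\vartheta'|\le2L$. Put
$$
z'=(1-\delta)z,\qquad\vartheta=(1-\delta)\vartheta'+2L\delta\,z/|z|,
$$
with $0/0=0$. Then $|\vartheta|\le2L$, $|\vartheta-\vartheta'|\le4L\delta$ and $\vartheta\cdot z=\vartheta'\cdot z'+2L\delta|z|$. Since $G_i$ is $L$-Lipschitz in $z$,
$$
G_i(z)-\vartheta\cdot z\le G_i(z')-\vartheta'\cdot z'-L\delta|z|.\tag{A.7}
$$
The case $\delta=1$ shows that, locally, the supremum in $H$ can be restricted to bounded $z$. Thus $H$ is finite and continuous.

*Step 3: supersolution.* Let $\phi$ touch $V$ from below at $(t,\xi)$. In (3.3) and (A.6), take constant $u$ and $z$, and take $y=\nabla_q\phi(t,\xi)$. Replace $V(r,\cdot)$ by $\phi(r,\cdot)$, apply Itô's formula, divide by $r-t$ and let $r\downarrow t$. The errors vanish uniformly in $\theta$, and the terms in $M$ cancel. Since $u$ and $z$ are arbitrary, $\partial_t\phi+H\le0$.

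*Step 4: subsolution.* Let $\phi$ touch $V$ from above at $(t,\xi)$, and suppose that $\partial_t\phi+H\le-3\varepsilon<0$ there. Let $\Gamma$ be $\partial_t\phi$ plus the expression in braces in (3.7), evaluated on $\phi$.

Choose a minimizer $\vartheta'$ for $(u,z')$ and apply (A.7) in each regime with a small fixed $\delta$. This gives a Borel map $\vartheta(u,z)$ and $c>0$ such that $\Gamma\le-2\varepsilon-c|z|$ at $(t,\xi)$. Moving the base point changes $\Gamma$ by $o(1)(1+|z|)$. Hence, with this choice, $\Gamma\le-\varepsilon$ on a neighbourhood $O$ of $(t,\xi)$, for all $(u,z)$.

Let $r=t+\tau$, let $u$ be $\tau^2$-optimal, and let $(y,z)$ solve (3.6). Use $\vartheta(u(s),z(s))$. With $y^0=\nabla_q\phi(t,\xi)$, use (A.5) to choose $\theta^i_0,\theta^i_2$ so that
$$
G_i(y(s))+\big(M(y^0-y(s))\big)_i\le G_i(y^0).
$$
By (A.3), (A.6) and Itô's formula,
$$
-\tau^2\le E\int_t^{t+\tau}\Big(\Gamma+C|q(s)|\,|\nabla_q\phi(s,\xi(s))-y^0|\Big)ds .
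$$
The second term contributes $o(\tau)$. The probability of leaving $O$ before $t+\tau$ is $O(\tau^k)$ for every $k$. Moreover $|\Gamma|\le C(1+|q|^2)(1+|z|)$ and $E\int|z|^2ds\le C$. By Hölder's inequality, the exit event also contributes $o(\tau)$. Thus $-\tau^2\le-\varepsilon\tau+o(\tau)$, a contradiction.

*Step 5: uniqueness.* Let $v_1$ be a continuous subsolution and $v_2$ a continuous supersolution, both of the stated growth, with $v_1\le v_2$ at $T$. Put
$$
\chi=1+|x|^2+\sum_i(q_i^2+q_i^{-1}).
$$
Since $M$ has nonnegative off-diagonal entries, $\sum_iq_i(M\nabla_q\chi)_i\le C\chi$. By (A.5), adding $\varepsilon\chi$ to a test function increases $H$ by at most $C\varepsilon\chi$. So, for large $c$,
$$
\tilde v_2=v_2+\varepsilon e^{c(T-t)}\chi+\varepsilon/t
$$
satisfies $\partial_t\tilde v_2+H\le-\varepsilon$ in the viscosity sense.

Suppose that $\sup(v_1-\tilde v_2)>0$. The supremum is attained on a compact subset of the open domain. On a compact neighbourhood of that set, double the space variables with the penalty $\frac m2|\xi-\xi'|^2$. The theorem of sums [5, Theorem 8.3] gives points with $m|\xi-\xi'|^2\to0$ and symmetric matrices $S,S'$ such that
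$$
\varepsilon\le H(t,\xi,m(\xi-\xi'),S)-H(t,\xi',m(\xi-\xi'),S'),\qquad\begin{pmatrix}S&0\\0&-S'\end{pmatrix}\le3m\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
$$

Take $(u,z)$ optimal in the first Hamiltonian, and put $\delta=C_1|\xi-\xi'|$. Use $(u,z')$ in the second Hamiltonian, let $\vartheta'$ be a minimizer there, and use the corresponding $\vartheta$ of Step 2 in the first. The drift and trace terms differ by at most $Cm|\xi-\xi'|^2$. By (A.7), the remaining terms differ by at most
$$
C_2|\xi-\xi'|\,\big(1+m|\xi-\xi'|+|z|\big)-L\delta\sum_iq_i|z_i|,
$$
where $C_2$ does not depend on $C_1$. For large $C_1$ the terms in $z$ have a nonpositive sum. Hence $\varepsilon\le C(m|\xi-\xi'|^2+|\xi-\xi'|)\to0$, a contradiction. Letting $\varepsilon\downarrow0$ gives $v_1\le v_2$. ∎

### Proof of Theorem 3.4

Use the restricted form of (3.3), so that $\vartheta_i=\beta_i+e(u)$. The variable $z$ disappears from (A.6), and Steps 3 and 4 apply without (A.7). For test functions homogeneous of degree one in $q$, Euler's identity reduces the resulting equation to (3.8). Extending the coefficients to negative times covers $t=0$.

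*Regularity.* Write $V=q_Dv(t,x,\ell)$, where $\ell_i=\log(q_i/q_D)$ for $i<D$. Then $v$ is a viscosity solution of a semilinear parabolic equation. By the rank condition, its leading matrix is positive definite. This matrix is Lipschitz and independent of $\ell$. The nonlinearity is locally Lipschitz, and on bounded cylinders it is globally Lipschitz in $(v,\nabla v)$.

On a small cylinder, the Dirichlet problem with boundary values $v$ has a solution that is classical in the interior [16, Chapter V]. The maximum principle identifies it with $v$. Hence $V\in C^{1,2}$.

The nonlinear term is now locally Lipschitz in $\ell$. Difference quotients and interior $L^p$ estimates show that $w=\nabla_qV$, as a function of $(t,x,\ell)$, belongs to $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$.

The function $V(t,x,\cdot)$ is the support function of $\{\phi(x,\cdot):\phi\in\mathcal Y_t\}$, so $w$ lies in this set. It is therefore bounded, and Lemma A.1 gives
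$$
|w_i(t,x,q)-h(x,i)|\le C(T-t)^{1/4}.\tag{A.8}
$$

*The closed loop.* In the variables $(X,\ell)$, system (3.9) has a locally bounded Borel drift and a Lipschitz, locally uniformly nondegenerate diffusion matrix. Such an equation has a unique strong solution up to explosion [24]. The component $q_D$ is then recovered from a linear equation.

Along this solution, $q$ satisfies a linear system with bounded coefficients. Its off-diagonal drift coefficients are nonnegative by (A.5). So $q$ neither explodes nor reaches the boundary of the orthant. Since $b$ and $\sigma$ are bounded, the solution exists up to $T$.

*Optimality.* Put $z_k=\Sigma_\beta^\top\nabla w_k$. Each expression under the maximum in (3.8) is $C^1$ in $q$. Wherever the maximum is differentiable in $q$, its gradient is that of any maximizing expression. Differentiating (3.8) in $q_k$ therefore gives, almost everywhere and with $u=\hat u$,
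$$
\partial_tw_k+\tfrac12\operatorname{Tr}\big(\Sigma_\beta\Sigma_\beta^\top\nabla^2w_k\big)+\beta_k\cdot z_k+(b+\sigma e)\cdot\nabla_xw_k+F_k+\sum_{i,j}q_i\,\partial_{y_j}F_i\,\partial_{q_j}w_k=0 .
$$
Since $w_k$ is homogeneous of degree zero in $q$, replacing every $\beta_i$ by $\beta_i+e$ leaves $z_k$ unchanged. It adds $\sigma e\cdot\nabla_xw_k-e\cdot z_k$ to the trace term. The Itô–Krylov formula [15, Chapter 2], applied to $(X,\ell)$ after localization, gives
$$
dw_k(s,X,q)=-\big[(\beta_k+e(\hat u))\cdot z_k+F_k(s,X,w,\hat u)\big]ds+z_k\cdot dB .
$$
As $w$ is bounded, Itô's formula for $|w|^2$ shows that $z$ is square integrable. Together with (A.8), this identifies $(w,z)$ with the solution of (3.6) for $\hat u$. Its payoff is $q\cdot\nabla_qV(t,x,q)=V(t,x,q)$, so $\hat u$ is optimal. ∎

## References

1. E. Bandini, A. Cosso, M. Fuhrman and H. Pham. Randomized filtering and Bellman equation in Wasserstein space for partial observation control problem. *Stochastic Process. Appl.* 129, 2019.
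2. A. Bensoussan and J. H. van Schuppen. Optimal control of partially observable stochastic systems with an exponential-of-integral performance index. *SIAM J. Control Optim.* 23, 1985.
3. G. Bordigoni, A. Matoussi and M. Schweizer. A stochastic control approach to a robust utility maximization problem. In *Stochastic Analysis and Applications*, Springer, 2007.
4. P. Cardaliaguet and C. Rainer. Stochastic differential games with asymmetric information. *Appl. Math. Optim.* 59, 2009.
5. M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.
6. D. Duffie and L. G. Epstein. Stochastic differential utility. *Econometrica* 60, 1992.
7. R. J. Elliott and T. K. Siu. A stochastic differential game for optimal investment of an insurer with regime switching. *Quant. Finance* 11, 2011.
8. L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations. *Indiana Univ. Math. J.* 33, 1984.
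9. K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39, 1953.
10. W. H. Fleming and É. Pardoux. Optimal control for partially observed diffusions. *SIAM J. Control Optim.* 20, 1982.
11. L. P. Hansen and T. J. Sargent. Robust estimation and control under commitment. *J. Econom. Theory* 124, 2005.
12. L. P. Hansen and T. J. Sargent. Recursive robust estimation and control without commitment. *J. Econom. Theory* 136, 2007.
13. M. R. James, J. S. Baras and R. J. Elliott. Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems. *IEEE Trans. Automat. Control* 39, 1994.
14. C. Karnam, J. Ma and J. Zhang. Dynamic approaches for some time-inconsistent optimization problems. *Ann. Appl. Probab.* 27, 2017.
15. N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.
16. O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. Amer. Math. Soc., 1968.
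17. A. Marcet and R. Marimon. Recursive contracts. *Econometrica* 87, 2019.
18. O. Menoukeu-Pamen and R. H. Momeya. A maximum principle for Markov regime-switching forward-backward stochastic differential games and applications. arXiv preprint, 2014.
19. B. Øksendal and A. Sulem. Maximum principles for optimal control of forward-backward stochastic differential equations with jumps. *SIAM J. Control Optim.* 48, 2009.
20. N. Pavoni, C. Sleet and M. Messner. The dual approach to recursive optimization: theory and examples. *Econometrica* 86, 2018.
21. H. Qian, G. Yin, Y. Cao and G. Zhang. Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps. arXiv:2603.01188, 2026.
22. M.-C. Quenez and A. Sulem. BSDEs with jumps, optimization and applications to dynamic risk measures. *Stochastic Process. Appl.* 123, 2013.
23. C. Skiadas. Robust control and recursive utility. *Finance Stoch.* 7, 2003.
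24. A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR-Sb.* 39, 1981.
25. G. Wang, Z. Wu and J. Xiong. Maximum principles for forward-backward stochastic control systems with correlated state and observation noises. *SIAM J. Control Optim.* 51, 2013.
26. P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Adv. Appl. Probab.* 13, 1981.
27. W. M. Wonham. On the separation theorem of stochastic control. *SIAM J. Control* 6, 1968.
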